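\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Deterministic Query Bounds for Fair Electricity Distribution with Identical Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a power station can serve only $q$ of $n$ households at a time, the households must take turns. For identical demands and additive utilities over time, Baghel, Levit and Segal-Halevi guarantee every household a fraction $q/n$ of its total utility by running the Even--Paz algorithm on $q$ copies of the time interval. This takes $\Theta(n\log n)$ queries. We determine how far this can be improved by deterministic algorithms in the Robertson--Webb model, for all $1\le q<n$. Let $\lambda=\log(n/\min\{q,n-q\})$ and $b=n/\gcd(n,q)$. The optimal total number of queries is $\Theta(n\lambda)$. The optimal number of queries to the most-questioned household is $\Theta(\lambda+\log\log b)$. One algorithm attains both bounds with at most $n-1$ cuts. For example, when $n=2q+1$, a constant number of queries per household suffices on average, but in the worst case some household must answer $\Omega(\log\log n)$ queries. If every household must receive a single cyclic time interval, the optimal number of queries to the most-questioned household is $\Theta(\log b)$.
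\end{abstract}

\section{Introduction}
In regions with too little generation capacity, households are regularly disconnected from the grid. The harm depends on the hour: one family needs power in the morning, another in the evening. A meter can measure a household's demand, but the value that the household places on each hour has to be elicited. It is therefore useful to know how many questions a fair schedule requires, both in total and from any one household.

Baghel, Levit and Segal-Halevi \cite{BLS} model this as a cake-cutting problem in which the cake is time and several agents may share a piece. With identical demands, some number $q$ of the $n$ agents can be connected at once. Their algorithm places $q$ copies of the cake side by side and divides the result by the Even--Paz algorithm \cite{EP84}. Every agent obtains at least $q/n$ of its total utility. Uniform utilities show that this guarantee is best possible. We ask whether the number of queries is best possible too.

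Throughout, $1\le q<n$, logarithms are binary, and
\[
r=\frac qn,\qquad \rho=\min\{r,1-r\},\qquad \lambda=\log\frac1\rho\ge1,\qquad b=\frac{n}{\gcd(n,q)}\ge2 .
\]
We consider three cases, all for identical demands and deterministic algorithms.
(1) The optimal total number of queries is $\Theta(n\lambda)$. Thus the algorithm of \cite{BLS} is optimal up to a constant factor exactly when $\min\{q,n-q\}\le n^{1-\Omega(1)}$. When $1/4\le r\le3/4$, at most $40n$ queries suffice.
(2) The optimal number of queries to the most-questioned agent is $\Theta(\lambda+\log\log b)$. Unlike the total, it depends on the denominator of $r$. It is constant for $n=2q$, and $\Theta(\log\log n)$ for $n=2q+1$.
(3) If each agent must receive one cyclic interval, as in \cite{BLS}, the optimal number of queries to the most-questioned agent is $\Theta(\log b)$.

\section{Related Work}
Oluwasuji et al.\ \cite{OMZR} studied fair load shedding at the household level, and \cite{BLS} related it to cake cutting and bin packing. Baghel, Ravsky and Segal-Halevi \cite{BRS} developed the bin-packing approach for different demands. Their main objectives are connection time and supplied power, whereas we study the cost of learning utilities. Hosseini, Igarashi and Searns \cite{HIS} introduced multi-layered cakes, in which an agent cannot hold two layers at the same time. Our setting corresponds to $q$ layers that each agent regards as identical.

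The two extreme values of $q$ are well understood. The case $q=1$ is proportional cake cutting. Woeginger and Sgall \cite{WS} proved an $\Omega(n\log n)$ lower bound for connected pieces, and Edmonds and Pruhs \cite{EP11} proved it for deterministic algorithms with arbitrary pieces. The case $q=n-1$ is proportional chore division, where the chore is being disconnected. Farhadi and Hajiaghayi \cite{FH} proved the same bound there, by exchanging length with value and keeping densities bounded. Our lower bound on the total is a continuous variant of the arguments of \cite{EP11,FH}. The main new ingredient in case (1) is the matching algorithm.

Recently, Arndt et al.\ \cite{AMIP} gave a deterministic proportional algorithm with $O(n)$ cut queries, at the price of $O(n^2)$ evaluations. We count both kinds of query. The preprint \cite{Lin} reports a linear expected number of queries for proportional cake cutting. Our bounds are for the worst case and use no randomness.

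Arithmetic also matters in cake cutting with unequal entitlements \cite{RW,CF}. The closest work is by Lohr \cite{Lohr}. For two agents whose shares have reduced denominator $b$, he showed that $\log\log b$ cuts are necessary in his protocol model, and that $1+\log\log b$ suffice for infinitely many ratios. Thus a doubly logarithmic dependence on a denominator already appears there. We treat $n$ agents with overlapping pieces, every ratio $q/n$, and arbitrary Robertson--Webb queries. Our lower bound in case (2) uses the back-and-forth form of quantifier elimination for real addition with order; see Ferrante and Rackoff \cite{FR}. We prove the statement that we need.

\section{Electricity distribution model and notations}

\subsection{Supply and demand}
The cake is the time interval $\mathcal C=[0,1]$. The supply is $\mathcal S$ and every agent has demand $d$, so $q=\lfloor\mathcal S/d\rfloor$. An allocation gives each agent $i\in[n]$ a finite union $X_i$ of closed intervals. It is \emph{feasible} if all but finitely many points belong to at most $q$ of the sets $X_i$. Writing $|X|$ for length, feasibility implies
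\begin{equation}\label{eq:length}
\sum_{i=1}^n|X_i|\le q=rn .
\end{equation}
A \emph{cut} is a time in $(0,1)$ at which the set of connected agents changes.

\subsection{Utility}
The utility $u_i$ of agent $i$ is a non-atomic probability measure on $\mathcal C$. We write $F_i(x)=u_i([0,x])$.

\subsection{Information considerations}
The divider knows $n$ and $q$, and learns the utilities through the queries of the Robertson--Webb model \cite{RW,WS}:
\begin{itemize}
\item $\mathrm{eval}_i(x,x')$ returns $u_i([x,x'])$;
\item $\mathrm{mark}_i(x,\alpha)$ returns the smallest $x'\ge x$ with $u_i([x,x'])=\alpha$, or reports that there is none.
\end{itemize}

\subsection{Fairness and Efficiency Criteria}
An algorithm is \emph{fair} if it always returns a feasible allocation with $u_i(X_i)\ge r$ for all $i$. We measure its cost in two ways, both in the worst case over utilities:
\begin{itemize}
\item its \emph{total cost} is the number of queries to all agents together;
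\item its \emph{household cost} is the largest number of queries to one agent.
\end{itemize}

\subsection{Key assumptions}
\begin{enumerate}
\item Algorithms are deterministic, and agents answer truthfully.
\item Computation is free. Query arguments and endpoints of the output may be arbitrary real numbers that depend on all earlier answers.
\end{enumerate}

\section{Fair Electricity Distribution Algorithms and Lower Bounds}
We first present the algorithm, and then prove a lower bound for each of the three cases.

\subsection{An Algorithm with Few Queries}
As an example, let $n=17$ and $q=6$. Ask every agent to mark a prefix worth $8/17$, and cut at the eighth mark. The eight agents with the earliest marks share all six connections before the cut, and the other nine share them after it. Without further queries, the eight agents form two groups of four, with three connections each. The nine agents form three groups of three, with two connections each. Dividing fairly within the groups gives utilities of at least $\frac34\cdot\frac8{17}=\frac23\cdot\frac9{17}=\frac6{17}$. One cut has reduced the denominator from $17$ to at most $4$.

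To do this for every $n$ and $q$, we let the number of connections held by a group vary over time. A \emph{task} consists of a group $G$ of $N\ge1$ agents and a step function $m:\mathcal C\to\{0,\dots,N\}$, its \emph{capacity}, such that
\[
\int m\,du_i\ge rN\qquad\text{for all }i\in G .
\]
A task also has a list of breakpoints, including $0$ and $1$. The function $m$ is constant between consecutive breakpoints, and the divider knows $F_i$ at every breakpoint for all $i\in G$. We call $N$ the \emph{size} of the task. The task has \emph{margin} $\mu$ if $\mu\le m/N\le1-\mu$ everywhere. We ignore the values of step functions at their breakpoints.

We start from the task $G=[n]$, $m\equiv q$, which has margin $\rho$. Each step replaces a task by tasks whose groups partition $G$ and whose capacities sum to $m$. Once all tasks have size one, their capacities are the indicators of a feasible allocation with $u_i(X_i)\ge r$.

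We use two operations. The first is \emph{copying}. If $s$ divides $N$ and all values of $m$, partition $G$ arbitrarily into $s$ equal groups and give each the capacity $m/s$. This needs no queries and preserves the margin. The second is \emph{splitting}, which generalizes a round of the Even--Paz algorithm.

\begin{lemma}[Splitting]\label{lem:split}
Consider a task of size $N=N_1+N_2$, where $N_1,N_2$ are positive integers. Let $m^-,m^+$ be integer-valued functions, constant between its breakpoints, such that
\[
m^-\le \frac{N_1}{N}m\le m^+,\qquad 0\le m^\pm\le N_1,\qquad 0\le m-m^\pm\le N_2 .
\]
With at most two queries per agent and one new breakpoint, we can replace it by tasks of sizes $N_1$ and $N_2$, where the capacity of the first equals $m^-$ or $m^+$ at each point.
\end{lemma}
\begin{proof}
Let $m_t$ equal $m^+$ before time $t$ and $m^-$ after it. The function $V_i(t)=\int m_t\,du_i$ is continuous and nondecreasing. It satisfies $V_i(0)\le T_i\le V_i(1)$, where $T_i=\frac{N_1}{N}\int m\,du_i$. The divider knows $T_i$ and the values of $V_i$ at the breakpoints. Between consecutive breakpoints $x<x'$,
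\[
V_i(t)=V_i(x)+(m^+-m^-)\,u_i([x,t]).
\]
Hence at most one mark query finds a point $t_i$ with $V_i(t_i)=T_i$.

Let $G_1$ consist of $N_1$ agents with the smallest $t_i$, and let $t$ be the largest of their marks. Give $m_t$ to $G_1$ and $m-m_t$ to the other agents. If $i\in G_1$, then $V_i(t)\ge T_i\ge rN_1$. Otherwise $V_i(t)\le T_i$, so
\[
\int(m-m_t)\,du_i\ge\frac{N_2}{N}\int m\,du_i\ge rN_2 .
\]
Finally, one eval query per agent gives $F_i(t)$.
\end{proof}

We apply Lemma~\ref{lem:split} in three ways. The first finishes small tasks.

\begin{lemma}[Halving]\label{lem:half}
A task of size $N$ can be replaced by tasks of size one with at most $2\lceil\log N\rceil$ queries per agent.
\end{lemma}
\begin{proof}
If $N\ge2$, take $N_1=\lfloor N/2\rfloor$, and let $m^-,m^+$ be the floor and ceiling of $mN_1/N\in[0,N_1]$. Then $m-m^+$ and $m-m^-$ are the floor and ceiling of $mN_2/N\in[0,N_2]$. Apply Lemma~\ref{lem:split} and recurse.
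\end{proof}

The second moves a constant fraction of the agents directly into small tasks. It will control the total cost.

\begin{lemma}[Peeling]\label{lem:peel}
Consider a task of size $N$ and margin $\mu>0$, and an integer $J\ge1/\mu$. With at most two queries per agent, we can replace it by tasks of size less than $2J$ and at most one \emph{remaining} task, which has size at most $3N/4$ and margin $\mu-1/J$.
\end{lemma}
\begin{proof}
If $N<2J$, there is nothing to do. Otherwise let $s=\lfloor N/(2J)\rfloor$ and $N_1=sJ$, so that $N/4\le N_1\le N/2$. Obtain $m^-$ and $m^+$ by rounding $mN_1/N$ down and up to multiples of $s$. They lie in $[0,N_1]$ because $s$ divides $N_1$. Also,
\[
\left|\frac{m-m^\pm}{N_2}-\frac mN\right|\le\frac{s}{N_2}\le\frac1J\le\mu .
\]
So Lemma~\ref{lem:split} applies, and the second task has margin $\mu-1/J$. Copying turns the first task into $s$ tasks of size $J$.
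\end{proof}

The third creates a large common divisor on both sides of a split, as in the example. It will control the household cost.

\begin{lemma}[Square root]\label{lem:root}
With at most two queries per agent, a task of size $N$ and margin $\mu>0$ can be replaced by tasks of size at most $8\sqrt{N/\mu}$ and margin $\mu/2$.
\end{lemma}
\begin{proof}
Let $s=\lfloor\sqrt{\mu N}/4\rfloor$. If $s=0$, then $N<4\sqrt{N/\mu}$ and there is nothing to do. Otherwise $s\ge\sqrt{\mu N}/8$, and
\[
P:=s(s+1)\le2s^2\le\mu N/8\le N/16 .
\]
For an integer $z$, let $R(z)$ be the set of integers $z'$ with $s\mid z'$ and $(s+1)\mid(z-z')$. By the Chinese remainder theorem, $R(z)$ is a residue class modulo $P$.

Choose $N_1\in R(N)$ within $P$ of $N/2$. Then $N_1$ and $N_2=N-N_1$ are at least $N/4$. At each time, let $m^-$ and $m^+$ be the nearest members of $R(m)$ weakly below and weakly above $mN_1/N$. The numbers $m^\pm/N_1$ and $(m-m^\pm)/N_2$ all differ from $m/N$ by at most $4P/N\le\mu/2$. So Lemma~\ref{lem:split} applies, and both new tasks have margin $\mu/2$.

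The size and capacity of the first task are divisible by $s$, and those of the second by $s+1$. Copying gives tasks of size at most $N/s\le8\sqrt{N/\mu}$.
\end{proof}

Let $L=\lceil\log\log b\rceil$. The algorithm has three stages.
\begin{enumerate}
\item Copy the initial task into $\gcd(n,q)$ tasks of size $b$. Call these the remaining tasks.
\item For $t=1,\dots,L$, apply Lemma~\ref{lem:peel} to every remaining task, with $J_t=2^{t+1+\lceil\lambda\rceil}$. Finish the resulting small tasks by Lemma~\ref{lem:half}.
\item Starting from the tasks that still remain, perform $L$ rounds in which Lemma~\ref{lem:root} is applied to every current task. Then finish by Lemma~\ref{lem:half}.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For identical demands and all $1\le q<n$, this algorithm is fair, and:
\begin{enumerate}
\item[(a)] its total cost is at most $(2\lceil\lambda\rceil+36)n$;
\item[(b)] its household cost is at most $2\lceil\lambda\rceil+6\lceil\log\log b\rceil+12$;
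\item[(c)] its allocation has at most $n-1$ cuts.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $1/J_t\le\rho/2^{t+1}$, the remaining tasks have margin $\rho/2$ throughout Stage 2. Thus Lemma~\ref{lem:peel} always applies. The algorithm ends with tasks of size one, so it is fair. An agent whose task is finished in round $t$ of Stage 2 answers at most
\[
2t+2\log(2J_t)=4t+2\lceil\lambda\rceil+4
\]
queries.

After $j$ rounds of Stage 3, the tasks have margin $\mu_j=\rho/2^{j+1}$. Let $M_j$ be their largest size, and put $z_j=\mu_jM_j/16$. Lemma~\ref{lem:root} gives $z_{j+1}\le\sqrt{z_j}$. Since $z_0\le b\le2^{2^L}$, we have $z_L\le2$, that is, $M_L\le2^{L+6+\lambda}$. An agent who reaches Stage 3 therefore answers at most
\[
2L+2L+2(L+6+\lceil\lambda\rceil)
\]
queries.

In both cases, an agent who takes part in $\tau_i\le L$ rounds of Stage 2 answers at most $6\tau_i+2\lceil\lambda\rceil+12$ queries. This proves (b). At most $(3/4)^{t-1}n$ agents take part in round $t$, so $\sum_i\tau_i\le4n$. This proves (a).

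Only splitting creates breakpoints. Each split creates at most one, and increases the number of tasks by one. There are $n$ tasks at the end, which proves (c).
\end{proof}

\subsection{Arbitrary Pieces, Total Cost}
All our lower bounds use the following framework, and need only utilities with positive piecewise-constant densities. For such utilities $F_i$ is strictly increasing. A \emph{probe} asks for $F_i(x)$ or for $F_i^{-1}(y)$. Every query can be answered with at most two probes, since
\[
\mathrm{eval}_i(x,x')=F_i(x')-F_i(x),\qquad \mathrm{mark}_i(x,\alpha)=F_i^{-1}(F_i(x)+\alpha),
\]
and the mark exists exactly when $F_i(x)+\alpha\le1$.

An adversary answers the probes. For each agent it keeps a \emph{record} of the revealed points $(x,F_i(x))$, starting with $(0,0)$ and $(1,1)$. It keeps the distinct points strictly increasing in both coordinates. Then every finite part of the interaction occurs on an actual instance, obtained by linear interpolation. A \emph{gap} is the time interval between consecutive recorded points. Its length and its utility are determined by the record.

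\begin{lemma}\label{lem:cert}
When a fair algorithm stops, the gaps of agent $i$ that are contained in $X_i$ have total utility at least $r$.
\end{lemma}
\begin{proof}
Every other gap contains an interval of positive length that is disjoint from $X_i$. We can put almost all the utility of that gap on this interval, keeping the density positive and piecewise constant. No answer changes, so the output does not change. If the claim failed, this would give an instance with $u_i(X_i)<r$.
\end{proof}

\begin{theorem}\label{thm:total}
For identical demands and all $1\le q<n$, every deterministic fair algorithm has total cost at least $n\lambda/64$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cert}, an agent who is never queried must be connected all the time. Hence at least $n-q\ge\rho n$ agents are queried. If $\lambda<4$, this exceeds $n/16>n\lambda/64$. So assume $\lambda\ge4$, and put $\gamma=8/\lambda$.

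If $r\le1/2$, call the length of a gap its \emph{width} and its utility its \emph{mass}. If $r>1/2$, exchange the two names. The \emph{density} of a gap is its mass divided by its width. Define an increasing bijection $\varphi$ of $[0,1]$ by
\[
\varphi(\eta)=\eta(2\eta)^\gamma\quad(\eta\le1/2),\qquad \varphi(1-\eta)=1-\varphi(\eta).
\]
We claim that
\begin{equation}\label{eq:phi}
\varphi(\eta)/\eta\le\bigl(\min\{2,4\eta\}\bigr)^\gamma\qquad(0<\eta<1).
\end{equation}
This is immediate for $\eta\le1/2$. For $\eta>1/2$, put $z=2(1-\eta)$. Then $\varphi(\eta)=\eta+\frac z2(1-z^\gamma)$, so
\[
\varphi(\eta)/\eta\le1+z(1-z^\gamma)\le1+\gamma z\ln(1/z)\le1+\gamma/e\le2^\gamma .
\]

A probe whose answer is not yet recorded divides a gap in two. For the first $\lfloor\lambda/4\rfloor$ probes to an agent, the adversary answers so that a part with a fraction $\eta$ of the width receives a fraction $\varphi(\eta)$ of the mass. The symmetry of $\varphi$ makes this consistent for the two parts. It is possible for both kinds of probe because $\varphi$ is a bijection. Later probes are answered by linear interpolation, which preserves densities.

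Call an agent \emph{light} if it receives at most $\lambda/4$ probes, and \emph{heavy} otherwise. Multiplying \eqref{eq:phi} over the divisions that produced a gap gives two facts.
\begin{itemize}
\item Every gap of every agent has density at most $2^{\gamma\lambda/4}=4$.
\item For a light agent, a gap of width $w\le2\rho=2^{1-\lambda}$ has density at most
\[
(4^{\lambda/4}w)^\gamma\le2^{(1-\lambda/2)\gamma}\le2^{-\lambda\gamma/4}=1/4 .
\]
\end{itemize}

Suppose $r=\rho$. If a light agent had $|X_i|\le2\rho$, the gaps inside $X_i$ would have total utility at most $\rho/2$, contradicting Lemma~\ref{lem:cert}. By \eqref{eq:length}, at least $n/2$ agents are therefore heavy.

Suppose $r=1-\rho>1/2$. By Lemma~\ref{lem:cert}, the gaps not contained in $X_i$ have total width at most $\rho$. They cover $\mathcal C\setminus X_i$. Hence $1-|X_i|$ is at most $\rho/4$ for a light agent and at most $4\rho$ for a heavy one. If $h$ agents are heavy, \eqref{eq:length} gives $\rho n\le\rho n/4+4\rho h$, so $h\ge3n/16$.

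Each heavy agent answers more than $\lambda/8$ queries. In both cases the total is at least $3n\lambda/128\ge n\lambda/64$.
\end{proof}

\subsection{Arbitrary Pieces, Household Cost}
Theorem~\ref{thm:total} implies a household cost of at least $\lambda/64$, which is only a constant when $n=2q+1$. Can the $O(n)$ queries then be spread evenly among the agents? We show that they cannot. The adversary will ensure that every union of gaps of length at most $r$ is worth strictly less than $r$.

Since $r$ has reduced denominator $b$, we can fix $r'\in(0,r)$ such that $[r',r]$ contains no fraction with denominator less than $b$. Then
\begin{equation}\label{eq:start}
\sgn(\ell r+z)=\sgn(\ell r'+z)\qquad\text{for all }\ell,z\in\mathbb Z\text{ with }|\ell|\le b-1,
\end{equation}
where $\sgn$ takes the values $-1,0,1$.

For a positive integer $H$, call vectors $\mathbf x,\mathbf y\in\mathbb R^p$ \emph{$H$-equivalent} if $\sgn(\mathbf c\cdot\mathbf x)=\sgn(\mathbf c\cdot\mathbf y)$ for all $\mathbf c\in\mathbb Z^p$ with $\|\mathbf c\|_\infty\le H$.

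\begin{lemma}\label{lem:extend}
If $\mathbf x$ and $\mathbf y$ are $2H^2$-equivalent, there is an increasing bijection $\psi:\mathbb R\to\mathbb R$ such that $(\mathbf x,\xi)$ and $(\mathbf y,\psi(\xi))$ are $H$-equivalent for every $\xi\in\mathbb R$.
\end{lemma}
\begin{proof}
Consider the correspondence
\[
\frac{\mathbf c\cdot\mathbf x}{\ell}\longmapsto\frac{\mathbf c\cdot\mathbf y}{\ell}\qquad(\mathbf c\in\mathbb Z^p,\ \|\mathbf c\|_\infty\le H,\ \ell\in\{1,\dots,H\}).
\]
Two numbers on the left are compared by the sign of $(\ell'\mathbf c-\ell\mathbf c')\cdot\mathbf x$, whose coefficients have absolute value at most $2H^2$. The corresponding numbers on the right therefore compare in the same way. So the correspondence is a well-defined, strictly increasing map on a finite set. Extend it to an increasing bijection $\psi$ of $\mathbb R$. Then
\[
\sgn(\ell\xi-\mathbf c\cdot\mathbf x)=\sgn(\ell\psi(\xi)-\mathbf c\cdot\mathbf y)
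\]
for all such $\mathbf c$ and $\ell$. Up to negation, this covers every linear form that involves the new coordinate. The other forms are covered by the hypothesis.
\end{proof}

\begin{theorem}\label{thm:house}
For identical demands and all $1\le q<n$, every deterministic fair algorithm has household cost greater than $\frac12\log\log b$. Consequently, the optimal household cost is $\Theta(\lambda+\log\log b)$.
\end{theorem}
\begin{proof}
Otherwise every agent receives at most $k$ probes, for some integer $k\le\log\log b$. Put $H_j=2^{2^j-1}$. Then $H_0=1$, $H_{j+1}=2H_j^2$, and $H_k\le b/2\le b-1$.

The adversary treats each agent separately. After $j$ probes have revealed the points $(x_1,y_1),\dots,(x_j,y_j)$, it maintains that
\[
(1,r,x_1,\dots,x_j)\quad\text{and}\quad(1,r',y_1,\dots,y_j)
\]
are $H_{k-j}$-equivalent. For $j=0$ this follows from \eqref{eq:start}. For the next probe, take $\psi$ from Lemma~\ref{lem:extend}, and answer $F_i(\xi)=\psi(\xi)$ or $F_i^{-1}(\eta)=\psi^{-1}(\eta)$. This preserves the invariant.

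In particular, the two vectors are always $1$-equivalent. Hence $0,1,x_1,\dots,x_j$ are ordered exactly as $0,1,y_1,\dots,y_j$, and the record is valid.

Now consider the gaps contained in $X_i$. Their total length is a linear combination of the distinct recorded $x$-coordinates with coefficients in $\{-1,0,1\}$. Their total utility is the same combination of the $y$-coordinates. By $1$-equivalence, if the length is at most $r$, then the utility is at most $r'<r$. Lemma~\ref{lem:cert} therefore forces $|X_i|>r$ for every agent, contradicting \eqref{eq:length}.

The last assertion follows together with Theorems~\ref{thm:upper} and~\ref{thm:total}.
\end{proof}

\subsection{Cyclic Intervals, Household Cost}
Our algorithm may connect an agent during several separate periods. The algorithm of \cite{BLS} gives each agent a \emph{cyclic interval}, that is, an arc of the circle obtained by identifying $0$ with $1$. If the schedule repeats daily, this is one uninterrupted period per day. Under this requirement, only the reduction from $n$ to $b$ saves more than a constant factor in the household cost.

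\begin{theorem}\label{thm:arc}
For identical demands and all $1\le q<n$, consider deterministic fair algorithms that always give each agent a cyclic interval. Their optimal household cost is:
\begin{enumerate}
\item[(a)] at most $2\lceil\log b\rceil$;
\item[(b)] at least $\frac12\log b$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Form groups of $b$ agents with $rb$ connections each. In each group run the algorithm of \cite{BLS}, that is, the Even--Paz algorithm on $rb$ adjacent copies of $\mathcal C$. It takes $\lceil\log b\rceil$ rounds. In each round an agent supplies one value and one preimage of the extended function given by $F_i(x+1)=F_i(x)+1$, and each costs at most one query. Every agent receives an interval worth at least $r$. Its projection to the circle is either a cyclic interval of the same utility or the whole cake. Apart from endpoints, the projections in one group cover each time at most $rb$ times.

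(b) Otherwise every agent receives at most $k$ probes, where $2^k\le b-1$. Call a record \emph{$H$-good} if
\[
\sgn(x-\tilde x+\ell r+z)=\sgn(y-\tilde y+\ell r'+z)
\]
for all recorded points $(x,y),(\tilde x,\tilde y)$, possibly equal, and all integers $\ell,z$ with $|\ell|\le H$. By \eqref{eq:start}, the initial record is $2^k$-good.

Suppose a record is $2H$-good. Then the correspondence
\[
x+\ell r+z\longmapsto y+\ell r'+z\qquad((x,y)\text{ recorded},\ \ell,z\in\mathbb Z,\ |\ell|\le H)
\]
is a well-defined, strictly increasing map between two discrete periodic sets. Extend it by linear interpolation to an increasing bijection $\psi$ of $\mathbb R$, and answer the next probe according to $\psi$. The new record is $H$-good. Indeed, comparisons of the new point with an old one hold because $\psi$ is increasing, and comparisons of the new point with itself hold by \eqref{eq:start}. Thus the adversary can keep every record $1$-good, and hence valid, for $k$ probes.

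Suppose $|X_i|\le r$. The gaps contained in $X_i$ form a cyclic interval, which is nonempty by Lemma~\ref{lem:cert}. Its length is $x-\tilde x+z$ and its utility is $y-\tilde y+z$, for two recorded points and some $z\in\{0,1\}$. Taking $\ell=-1$ shows that this utility is at most $r'<r$, contradicting Lemma~\ref{lem:cert}. So $|X_i|>r$ for all $i$, contradicting \eqref{eq:length}.
\end{proof}

The bounds for deterministic algorithms are collected in the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Total cost} & \textbf{Household cost}\\ \hline
Algorithm of \cite{BLS} & $\Theta(n\log n)$ & $\Theta(\log n)$\\ \hline
Optimum, arbitrary pieces & $\Theta(n\lambda)$ & $\Theta(\lambda+\log\log b)$\\ \hline
Optimum, cyclic intervals & $\Omega(n\lambda)$, $O(n\log b)$ & $\Theta(\log b)$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
We determined, up to constant factors, the deterministic query complexity of fair electricity distribution with identical demands. The $n\log n$ barrier of cake cutting and chore division disappears when the supply covers a fraction of the demand that is bounded away from $0$ and $1$. The denominator of this fraction does not affect the order of the total cost, but it does affect the cost to the most-questioned household. Three questions remain:
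\begin{enumerate}
\item[(a)] What is the optimal total cost when every agent must receive one cyclic interval? Our bounds leave this entry of the table open.
\item[(b)] What is the optimal household cost when each agent may receive a fixed number $c\ge2$ of cyclic intervals?
\item[(c)] How much can randomization reduce the expected costs for general $q$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AMIP} S. Arndt, B. Moseley, S. Im and K. Pruhs. No, cake cutting really is a piece of cake. arXiv:2606.07238, 2026.

\bibitem{BLS} D. K. Baghel, V. E. Levit and E. Segal-Halevi. Fair division algorithms for electricity distribution. arXiv:2205.14531, 2022.

\bibitem{BRS} D. K. Baghel, A. Ravsky and E. Segal-Halevi. Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812, 2026. Preliminary version in \emph{SAGT}, 2024.

\bibitem{CF} \'A. Cseh and T. Fleiner. The complexity of cake cutting with unequal shares. \emph{ACM Transactions on Algorithms} 16(3), 2020.

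\bibitem{EP11} J. Edmonds and K. Pruhs. Cake cutting really is not a piece of cake. \emph{ACM Transactions on Algorithms} 7(4), 2011.

\bibitem{EP84} S. Even and A. Paz. A note on cake cutting. \emph{Discrete Applied Mathematics} 7(3), 1984.

\bibitem{FH} A. Farhadi and M. Hajiaghayi. On the complexity of chore division. In \emph{IJCAI}, 2018.

\bibitem{FR} J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. \emph{SIAM Journal on Computing} 4(1), 1975.

\bibitem{HIS} H. Hosseini, A. Igarashi and A. Searns. Fair division of time: Multi-layered cake cutting. arXiv:2004.13397, 2020.

\bibitem{Lohr} A. Lohr. Tight lower bounds for unequal division. arXiv preprint, 2012.

\bibitem{OMZR} O. I. Oluwasuji, O. Malik, J. Zhang and S. D. Ramchurn. Solving the fair electric load shedding problem in developing countries. \emph{Autonomous Agents and Multi-Agent Systems} 34, 2020.

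\bibitem{Lin} \emph{Proportional cake cutting in linear expected queries}. Preprint, arXiv:2612.40953.

\bibitem{RW} J. Robertson and W. Webb. \emph{Cake-Cutting Algorithms: Be Fair if You Can}. A K Peters, 1998.

\bibitem{WS} G. J. Woeginger and J. Sgall. On the complexity of cake cutting. \emph{Discrete Optimization} 4(2), 2007.
\end{thebibliography}

\end{document}
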